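# The Cost of Impossible Transitions in Kullback–Leibler Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KL-UCRL algorithm plans with the most favourable model in a Kullback–Leibler (KL) neighbourhood of its estimates. Its success on sparse Markov decision processes (MDPs) has been attributed to its ability to give up on transitions that are never observed. We ask what these transitions still cost, measured against the optimal coefficient $K(M)$ of $\log T$ in the regret. For the anytime version of the algorithm, we show that the coefficient is the value of a convex program, up to a tuning factor and an additive term nearly linear in the diameter $D$. This value is at most the number of states times $K(M)$, plus a term linear in $D$, and the factor is exact. The additive term cannot be removed. We construct an MDP with $k+1$ states, at most two actions per state and at most two successors per action, on which $K(M)\le k^3+1$ while the coefficient of KL-UCRL is $D^{1-o(1)}$, with $D\ge k^{2k}$.

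## 1 Introduction

A learner placed in an unknown MDP must give up some reward to find out which actions are good. Optimistic algorithms do so by following the best policy of the best model compatible with the data. UCRL2 [13] measures compatibility in the $L^1$ norm. The KL-UCRL algorithm of Filippi, Cappé and Garivier [9] uses the KL divergence, following Burnetas and Katehakis [6].

One argument given in [9] for this choice concerns sparse environments. An $L^1$-ball always credits an action with a jump to the most valuable state, whereas a KL-ball withdraws this credit once its radius is small enough. However, the radius is of order $\log t/N$, and a non-optimal action has been played only $N=O(\log t)$ times. Its radius never tends to zero. How much regret does the remaining credit cause?

The natural yardstick is the best coefficient $K(M)$ of $\log T$ available to a consistent learner. It goes back to [6, 12] for ergodic MDPs. For communicating MDPs it was identified by Boone and Maillard [4] and attained by Boone [2], with an algorithm that tracks it explicitly. In bandits, KL optimism attains it [11]. For KL-UCRL, the logarithmic bound of [9] involves the squared diameter divided by a gap, and is not controlled by $K(M)$. The variance-aware bound of Talebi and Maillard [16] and the minimax results [5, 17] concern the $\sqrt T$ regime.

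Some weaknesses of optimism are known. In episodic MDPs it can lose a factor proportional to the number of states [8, 15], and Dann et al. [8] improve its guarantees by redistributing gaps along trajectories. Fruit et al. [10] show that states which cannot be reached at all cause linear regret. We know of no upper bound on the regret of KL-UCRL in terms of $K(M)$, and of no superpolynomial separation between the two.

We prove both. KL-UCRL is within a factor equal to the number of states of the best learner, even one who is told which transitions exist, up to an additive term nearly linear in $D$. That term is needed: impossible transitions can make KL-UCRL worse than optimal by a factor more than exponential in the number of states.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and proves the general bounds. Section 5 analyses two environments showing that these bounds are sharp, and Section 6 discusses them.

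## 2 Markov Decision Process

Let $\mathcal X$ be a finite state space and $\mathcal Z$ the finite set of state–action pairs. The state of the pair $z$ is $x_z$. Playing $z$ produces an outcome $(r,y)\in\Omega=\{0,1\}\times\mathcal X$ with law $p_z$, under which the reward $r$ and the next state $y$ are independent. For a function $\phi$ on $\mathcal X$, write $P_z\phi$ and $\mathrm{Var}_z\phi$ for the mean and variance of $\phi(y)$.

We assume that the MDP $M$ is communicating, with diameter $D$ and optimal average reward $\rho^*<1$. We set
$$H=D+1,\qquad B=H|\mathcal Z|.$$
At time $t$ the learner is in state $X_t$, plays the pair $Z_t$ and receives $R_t$. Its regret is $\mathrm{Reg}_T=\sum_{t\le T}(\rho^*-R_t)$.

For $g\in\mathbb R^{\mathcal X}$, let $V_g(r,y)=r+g(y)$ and
$$\Delta_z(g)=\rho^*+g(x_z)-p_zV_g,\qquad \sigma_z^2(g)=\mathrm{Var}_{p_z}(V_g).$$
Let $\mathcal G$ be the set of $g$ whose gaps $\Delta_z(g)$ are all nonnegative. It contains the optimal bias $h^*$. Optional stopping along a fastest route between two states shows that every $g\in\mathcal G$ has span at most $D$. The pseudo-regret $\overline{\mathrm{Reg}}_T=\sum_{t\le T}\Delta_{Z_t}(h^*)$ has the same expectation as $\mathrm{Reg}_T$, up to $D$.

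A *flow* is a vector $w\in\mathbb R_+^{\mathcal Z}$ such that $\sum_zw_z(\phi(x_z)-P_z\phi)=0$ for all $\phi$. Its cost, $\mathrm{cost}(w)=\sum_zw_z\Delta_z(g)$, does not depend on $g$. Let $\mathcal Z^*$ be the set of pairs charged by some flow of zero cost, and $\mathcal Z^-$ its complement. Every $g\in\mathcal G$ has zero gaps on $\mathcal Z^*$. By strict complementarity in linear programming, some $g_0\in\mathcal G$ has positive gaps on all of $\mathcal Z^-$.

An MDP $(q_z)$ is *confusing* if $q_z\gg p_z$ for all $z$, $q_z=p_z$ on $\mathcal Z^*$, and its optimal average reward exceeds $\rho^*$. Given the first two conditions, the third says that it shares no optimal policy with $M$. Define
$$K(M)=\inf\Big\{\mathrm{cost}(w):\ w\text{ is a flow and }\sum_zw_z\,KL(p_z,q_z)\ge1\text{ for all confusing }(q_z)\Big\}.$$
Every learner whose expected regret is $o(T^a)$ for all $a>0$ on all communicating MDPs satisfies $\liminf\mathbb E\,\mathrm{Reg}_T/\log T\ge K(M)$ [4]. Keeping only the confusing models with the same supports as $M$ gives a constant $K_0(M)\le K(M)$. This is the corresponding bound for learners who know the supports.

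## 3 The KL-UCRL algorithm

### 3.1 The anytime algorithm

Fix $\alpha>1$ and $\theta\in(0,1]$, and let $\beta_t=\alpha\log(t+1)$. Let $N_t(z)$ be the number of plays of $z$ before time $t$, and $\hat p_{t,z}$ the empirical law of their outcomes. Set
$$\epsilon_t(z)=\beta_t/N_t(z),\qquad \mathcal C_t(z)=\{q:KL(\hat p_{t,z},q)\le\epsilon_t(z)\}.$$
Here $q$ ranges over all laws on $\Omega$, and $\mathcal C_t(z)$ is the whole simplex if $N_t(z)=0$. An episode starting at time $s$ proceeds as follows.

1. Solve the extended optimality equations
$$\rho_s+h_s(x)=\max_{z:\,x_z=x}\ \max_{q\in\mathcal C_s(z)}qV_{h_s},\qquad x\in\mathcal X.\tag{1}$$
2. Follow a policy $\pi_s$ attaining the outer maxima.
3. Start a new episode when the pair $z$ about to be played has been played at least $\max(1,\theta N_s(z))$ times in the current one.

The doubling rule of [9] is the case $\theta=1$. We depart from [9] in two other ways. The radius grows with time, as in [3], and the reward is placed inside the KL-ball. The inner maximum is still computed by the MaxKL procedure of [9].

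We use a standard fact, obtained from the discounted problem by letting the discount tend to one. If compact sets of laws $\mathcal C(z)$ contain a communicating MDP $M'$, then (1) has a solution $(\rho,h)$. Every solution satisfies $\rho^*(M')\le\rho\le1$, and $h$ has span at most $D(M')$.

Let $s(t)$ be the start of the episode containing $t$, and $m_T$ the number of episodes up to $T$. The stopping rule gives
$$N_{t+1}(z)\le(1+\theta)N_{s(t)}(z)+1,\qquad s(t)\ge\frac{t-|\mathcal Z|}2,\qquad m_T\le\frac{|\mathcal Z|\log T}{\theta\log2}+O(1).\tag{2}$$

### 3.2 The optimistic bonus on a KL-ball

The next lemma is proved in Appendix A. Bounds of this kind underlie the analysis in [16].

**Lemma 1.** Let $V$ have span at most $H$ on $\Omega$ and variance $\sigma^2$ under $p$, and let $\epsilon>0$. Every $q$ with $KL(p,q)\le\epsilon$ satisfies
$$qV-pV\le\sigma\sqrt{2\epsilon}+H\epsilon.$$
Some tilt $q\propto pe^{\lambda V}$ with $KL(p,q)\le\epsilon$ satisfies $qV-pV\ge\sigma\sqrt{2\epsilon}-H\epsilon$.

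**Lemma 2.** Let $g\in\mathcal G$ and $0<n<\infty$. Suppose that $qV_g\le\rho^*+g(x_z)$ for every tilt $q\propto p_ze^{\lambda V_g}$ with $KL(p_z,q)\le1/n$. With the convention $0/0=0$,
$$\frac{2\sigma_z^2(g)}{\Delta_z(g)}\le n\Delta_z(g)+4H\qquad\text{and}\qquad\frac{2\sigma_z^2(g)}{\Delta_z(g)}\le\sigma_z(g)\sqrt{2n}+4H.$$

*Proof.* By Lemma 1, $\Delta\ge\sigma\sqrt{2/v}-H/v$ for every $v\ge n$. If $\Delta=0$, letting $v\to\infty$ gives $\sigma=0$. Otherwise choose $v$ so that $y=v\Delta$ equals $\max(n\Delta,H)$. Then
$$a:=2\sigma^2/\Delta\le(\sqrt y+H/\sqrt y)^2\le y+3H\le n\Delta+4H.$$
If $a\ge4H$, it follows that $\sigma\sqrt{2n}=\sqrt{a\,n\Delta}\ge a-4H$. ∎

## 4 Regret bounds

### 4.1 Theoretical results

The regret is governed by the convex program
$$\Gamma(M)=\inf_{g\in\mathcal G}\ \sum_{z\in\mathcal Z^-}\frac{2\sigma_z^2(g)}{\Delta_z(g)}.$$
The choice $g=h^*$ gives the usual sum of variances over gaps. Other choices move gap from one pair to another.

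**Theorem 1.** Let $B_\theta=\dfrac{205B}{\theta}\log\dfrac{4000B}{\theta^2(1-\rho^*)}$. Then KL-UCRL satisfies
$$\Gamma(M)-4B\ \le\ \liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\beta_T}\ \le\ \limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\beta_T}\ \le\ (1+4\sqrt\theta)^2\Big(\sqrt{\Gamma(M)}+\sqrt{B_\theta}\Big)^2.$$
The same bounds hold almost surely for $\overline{\mathrm{Reg}}_T/\beta_T$.

No ergodicity, and no uniqueness of the optimal policy, is assumed. The error terms involve no gap and no transition probability other than through $D$.

**Theorem 2.** We have $\Gamma(M)\le|\mathcal X|\,K_0(M)+4B$. For every $|\mathcal X|\ge2$, there is a family of MDPs with fixed $B$ and $\rho^*$ along which $\Gamma\to\infty$ and $\Gamma/K\to|\mathcal X|$.

In particular, with the doubling rule and a universal constant $C$,
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\log T}\le C\alpha\Big(|\mathcal X|\,K_0(M)+B\log\frac{2B}{1-\rho^*}\Big).$$
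When $K$ is large compared with $B_\theta$, and $\alpha-1$ and $\theta$ are small, the worst ratio to the optimum is thus asymptotically $|\mathcal X|$. In general no polynomial in $|\mathcal X|$ bounds this ratio, and for three states it is already unbounded.

**Theorem 3.** Let $k,L\ge2$ be integers with $L\ge54(k+1)\log L$. There is an MDP with $k+1$ states, at most two actions per state, at most two successors per action, $\rho^*=1/2$ and $L^k\le D\le2L^k$, such that
$$K(M)\le kL+1\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\beta_T}\ge\frac{c_\theta\,D}{30^k\,k\log^2D}.$$
The constant $c_\theta>0$ depends only on $\theta$.

For $k=2$, the optimum is $O(\sqrt D)$ and KL-UCRL pays at least a multiple of $D/\log^2D$. For $L=k^2$ and $k\to\infty$, the optimum is at most $k^3+1$ and KL-UCRL pays $D^{1-o(1)}$. This matches the additive term of Theorem 1 up to $D^{o(1)}$.

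### 4.2 Proof of the bounds

In this subsection, $C$ and the constants in $O(\cdot)$ may depend on $M$, $\alpha$ and $\theta$. If $\mathcal Z^-$ is empty there is nothing to prove, so assume that it is not.

Call a step $t$ *good* if $p_z\in\mathcal C_{s(t)}(z)$ for all $z$. Call it *active* if it is good and, from $X_t$, the current policy plays a pair of $\mathcal Z^-$ with positive probability, now or later. The active steps of an episode form an initial segment of it. Let $\mathcal I_T$ be the set of active steps up to $T$.

For a step $t$ with $s=s(t)$, let $q_t$ be the optimistic law of $Z_t$ in (1), and set
$$e_t=\epsilon_s(Z_t),\qquad b_t=(q_t-p_{Z_t})V_{h_s}.$$
For $g\in\mathcal G$ and $u_t=h_s-g$, equation (1) reads
$$b_t=(\rho_s-\rho^*)+\Delta_{Z_t}(g)+u_t(X_t)-P_{Z_t}u_t.\tag{3}$$
At a good step, $\rho_s\ge\rho^*$ and $u_t$ has span at most $2D$. By Pinsker's inequality, we also have $0\le b_t\le H\min(1,\sqrt{2e_t})$.

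The following coarse estimates are proved in Appendix B.

**Proposition 1.**

(a) The number of steps that are not good has finite expectation.

(b) For $T\ge2$, $\mathbb P(|\mathcal I_T|>C\log T)\le T^{-2}$.

(c) Almost surely, for all large $T$ there is an episode start $\tau(T)\in[T/5,T]$, with $\rho_{\tau(T)}\to\rho^*$.

By (b), $|\mathcal I_T|=O(\log T)$ almost surely. Let $\phi_t$ be functions of span at most $c$, chosen at the start of each episode and constant during it. Telescoping and the strong law for martingales give
$$\Big|\sum_{t\in\mathcal I_T}\big(\phi_t(X_t)-P_{Z_t}\phi_t\big)\Big|\le c\,m_T+o(\log T)\quad\text{a.s.}\tag{4}$$

A *limit allocation* is a limit point in $[0,\infty]^{\mathcal Z}$ of the vector $N_T/\beta_T$.

**Proposition 2.** Almost surely, all counts tend to infinity, and every limit allocation $n$ has the following properties.

(i) $n_z=\infty$ on $\mathcal Z^*$, and $0<n_z<\infty$ on $\mathcal Z^-$.

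(ii) There is $h\in\mathcal G$ such that, for all $z\in\mathcal Z^-$, we have $qV_h\le\rho^*+h(x_z)$ whenever $KL(p_z,q)\le1/n_z$. Moreover,
$$\Delta_z(h)\ge(1-\rho^*)(e^{1/n_z}-1).\tag{5}$$

(iii) The quantity $\mathrm{cost}(n)=\sum_{z\in\mathcal Z^-}n_z\Delta_z(g)$ does not depend on $g\in\mathcal G$. For $g,g'\in\mathcal G$,
$$\sum_{z\in\mathcal Z^-}n_z\mathrm{Var}_z(g-g')\le4D\,\mathrm{cost}(n).$$

*Proof.* For any law $p$, the law $e^{-\epsilon}p+(1-e^{-\epsilon})\delta_{(1,x_z)}$ lies within divergence $\epsilon$ of $p$. Suppose that $N_t(z)$ stays bounded. Then $\epsilon_t(z)\to\infty$, and inserting this law in (1) gives $\rho_{\tau(T)}\to1$. This contradicts Proposition 1(c). Hence all counts diverge and $\hat p_{t,z}\to p_z$.

Take a sequence of times $T$ along which $N_T/\beta_T\to n$ and $h_{\tau(T)}$, normalised by a constant, converges to some $h$. Since late steps are good, $h\in\mathcal G$. We have $N_{\tau(T)}\le N_T$ and $\beta_{\tau(T)}/\beta_T\to1$. So every $q$ with $KL(p_z,q)<1/n_z$ eventually belongs to $\mathcal C_{\tau(T)}(z)$, and (1) gives $qV_h\le\rho^*+h(x_z)$. Mixing $q$ with $p_z$ covers the case of equality.

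Applying this to the law above, with $p=p_z$, gives (5) for every $z$. Thus $n_z>0$, and $n_z=\infty$ on $\mathcal Z^*$. Finiteness on $\mathcal Z^-$ follows from Proposition 1(a) and (b).

For (iii), let $u=g-g'$, centred so that $|u|\le D$. On $\mathcal Z^*$ we have $u(x_z)=P_zu$. A zero-cost flow $w$ with support $\mathcal Z^*$ therefore satisfies
$$\sum_z w_z\mathrm{Var}_zu=\sum_z w_z\big(P_zu^2-u(x_z)^2\big)=0.$$
So $u$ does not change along transitions of $\mathcal Z^*$. For $\phi\in\{u,u^2\}$, the increments of $\phi(X_t)$ over the plays of $\mathcal Z^-$ then have bounded sum. Dividing by $\beta_T$ gives
$$\sum_{z\in\mathcal Z^-}n_z\big(\phi(x_z)-P_z\phi\big)=0.$$
The case $\phi=u$ is the first claim. The case $\phi=u^2$ gives
$$\sum_{\mathcal Z^-} n_z\mathrm{Var}_zu=\sum_{\mathcal Z^-} n_z\big(u(x_z)^2-(P_zu)^2\big)\le2D\sum_{\mathcal Z^-} n_z|\Delta_z(g)-\Delta_z(g')|\le4D\,\mathrm{cost}(n).\qquad∎$$

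**Lower bound of Theorem 1.** The limit points of $\overline{\mathrm{Reg}}_T/\beta_T$ are the numbers $\mathrm{cost}(n)$. Lemma 2, applied to the function $h$ of Proposition 2 and summed over $\mathcal Z^-$, gives $\Gamma\le\mathrm{cost}(n)+4B$. Fatou's lemma gives the bound in expectation.

**Upper bound of Theorem 1.** Fix $g\in\mathcal G$ with positive gaps on $\mathcal Z^-$, and let $\Gamma_g$ be its value in the program. By convexity, mixing with $g_0$ makes $\Gamma_g$ as close to $\Gamma$ as we wish. We argue almost surely and ignore finitely many initial steps. Define
$$Y=\limsup_{T\to\infty}\frac1{\beta_T}\Big(\sum_{t\in\mathcal I_T}b_t+2Dm_T\Big)<\infty.$$
By (3) and (4), $\mathrm{cost}(n)\le Y$ for every limit allocation. By (5), $Y\ge1-\rho^*$, so $\ell=\log\frac{eY}{1-\rho^*}$ is at least $1$.

If $Z_t\in\mathcal Z^*$, Proposition 2(i) gives $b_t=o(1)$. If $Z_t=z\in\mathcal Z^-$, then $e_t$ is bounded. Lemma 1 applied at $\hat p_{s(t),z}\to p_z$ then gives
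$$b_t\le\sigma_z(g)\sqrt{2e_t}+\sqrt{2e_t\mathrm{Var}_zu_t}+He_t+o(1).\tag{6}$$
The $o(1)$ terms sum to $o(\log T)$ over $\mathcal I_T$. We treat the other three terms in turn.

*The radii.* Let $d_z=\max_{g'\in\mathcal G}\Delta_z(g')$. By (5) and Proposition 2(iii), every limit allocation satisfies
$$(1-\rho^*)/d_z\le n_z\le Y/d_z.$$
If the $i$-th play of $z$ occurs at time $t\le T$, then (2) gives
$$e_t\le(1+\theta+o(1))\frac{\beta_t}i\le(2+o(1))\min\Big(\frac{\beta_T}i,\ \frac{d_z}{1-\rho^*}\Big).$$
Summing over $i\le(Y/d_z+o(1))\beta_T$ and over $z$ yields
$$\sum_{t\le T,\ Z_t\in\mathcal Z^-}e_t\le(2|\mathcal Z|\ell+o(1))\beta_T.\tag{7}$$

*The variance of the error.* We use a self-bounding argument in the style of [18]. Normalise $u_t$ so that $0\le u_t\le2D$. By (3), $u_t(X_t)-P_{Z_t}u_t\le b_t$, and so
$$\mathrm{Var}_{Z_t}u_t\le P_{Z_t}u_t^2-u_t(X_t)^2+4Db_t.$$
By (4), the sum over $\mathcal I_T$ is at most $(4DY+o(1))\beta_T$. By (7) and Cauchy–Schwarz, the second term of (6) contributes at most $(4\sqrt{B\ell Y}+o(1))\beta_T$.

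*The leading term.* Let $Q_t=\sum_{z\in\mathcal Z^-}\sigma_z(g)\sqrt{2N_t(z)}$. The limit points of $Q_T/\sqrt{\beta_T}$ have the form $\Phi=\sum_{\mathcal Z^-}\sigma_z(g)\sqrt{2n_z}$. Cauchy–Schwarz gives $\Phi\le\sqrt{\Gamma_gY}$. With $h$ as in Proposition 2, the second inequality of Lemma 2 and Proposition 2(iii) give
$$\Phi\ge\sum_{\mathcal Z^-}\sigma_z(h)\sqrt{2n_z}-\sum_{\mathcal Z^-}\sqrt{2n_z\mathrm{Var}_z(h-g)}\ \ge\ \Gamma-4B-\sqrt{8BY}=:\Phi_-.$$
Since $1/\sqrt i\le2(\sqrt i-\sqrt{i-1})$, the first term of (6) is at most $(\sqrt{1+\theta}+o(1))\,2\sqrt{\beta_t}\,(Q_{t+1}-Q_t)$. Summation by parts gives
$$\begin{aligned}2\sum_{t\le T}\sqrt{\beta_t}\,(Q_{t+1}-Q_t)&=2\sqrt{\beta_T}\,Q_{T+1}-2\sum_{t=2}^TQ_t\big(\sqrt{\beta_t}-\sqrt{\beta_{t-1}}\big)\\&\le\big(2\sqrt{\Gamma_gY}-\Phi_-+o(1)\big)\beta_T.\end{aligned}$$

*Conclusion.* By (2), $\limsup 2Dm_T/\beta_T\le3B/\theta$. Collecting the terms and letting $\Gamma_g\to\Gamma$,
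$$Y\le\sqrt{1+\theta}\,\big(2\sqrt{\Gamma Y}-\Gamma+4B+\sqrt{8BY}\big)+4\sqrt{B\ell Y}+2B\ell+3B/\theta.$$
Divide by $\sqrt{1+\theta}$ and use $(1+\theta)^{-1/2}\ge1-\theta/2$ to get
$$(\sqrt Y-\sqrt\Gamma)^2\le\frac{\theta Y}2+7\sqrt{B\ell Y}+\frac{9B\ell}\theta\le\frac{9\theta Y}{16}+\frac{205B\ell}\theta.$$
With $Y_0=4000B/\theta^2$, we have $\ell\le Y/Y_0+\log\frac{Y_0}{1-\rho^*}$. The right-hand side is therefore at most $0.64\,\theta Y+B_\theta$, and
$$(1-0.8\sqrt\theta)\sqrt Y\le\sqrt\Gamma+\sqrt{B_\theta}.$$
Since $(1-0.8\sqrt\theta)^{-1}\le1+4\sqrt\theta$, the almost sure bound follows.

By Proposition 1(a) and (b), $\overline{\mathrm{Reg}}_T/\beta_T$ is bounded by a constant plus a term whose expectation tends to zero. The reverse Fatou lemma gives the bound in expectation. ∎

**The inequality of Theorem 2.** Let $w$ be feasible for $K_0(M)$. Adding a small flow of full support, we may assume $w>0$. Fix $\lambda>|\mathcal X|$. For $z\in\mathcal Z^*$, let $\mathcal C(z)=\{p_z\}$. For $z\in\mathcal Z^-$, let $\mathcal C(z)$ be the compact set of product laws $q\ll p_z$ with $KL(p_z,q)\le1/(\lambda w_z)$.

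Let $(\rho,g)$ solve (1) for these sets. Choose a maximising pair and law in each state, and replace $p_z$ by the chosen law at these pairs only. The resulting MDP $(q_z)$ has the same supports as $M$ and a policy with average reward $\rho$. It also satisfies
$$\sum_z w_zKL(p_z,q_z)\le|\mathcal X|/\lambda<1.$$
So it is not confusing, and $\rho\le\rho^*$. It follows that $qV_g\le\rho^*+g(x_z)$ for all $z$ and all $q\in\mathcal C(z)$. In particular, $g\in\mathcal G$.

Tilts of $p_z$ by $V_g$ are product laws with the same support as $p_z$. Lemma 2 therefore applies with $n=\lambda w_z$, and gives $\Gamma\le\lambda\,\mathrm{cost}(w)+4B$. Let $\lambda\to|\mathcal X|$ and minimise over $w$. ∎

## 5 Two benchmark environments

### 5.1 The Cycle environment

This environment proves the second part of Theorem 2. Its mechanism, the addition of separate bonuses, is familiar from combinatorial bandits [7].

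Arrange $S$ states on a cycle. Each has an action that advances deterministically, with mean reward $1/2-\delta$. One state also has a self-loop with mean reward $1/2$. Let $\sigma^2=1/4-\delta^2$.

As $g$ ranges over $\mathcal G$, the gaps on the cycle range over all nonnegative vectors with sum $S\delta$. Hence $\Gamma=2S\sigma^2/\delta$.

Let $W$ solve $\sigma\sqrt{2S/W}+H/W=S\delta$, and give weight $W$ to each pair of the cycle. As $\delta\to0$, this flow costs $WS\delta\sim2\sigma^2/\delta$. Suppose that $(q_z)$ agrees with $M$ on the loop and that $\epsilon_z=KL(p_z,q_z)$ satisfies $\sum\epsilon_z<1/W$. The numbers $\sigma\sqrt{2\epsilon_z}+H\epsilon_z$ then sum to at most $S\delta$, so the gaps of some $g\in\mathcal G$ dominate them. By Lemma 1, $q_zV_g\le\rho^*+g(x_z)$ for all $z$, so $(q_z)$ is not confusing.

Thus $K\le(1+o(1))\Gamma/S$. Together with $\Gamma\le SK+4B$, this gives $\Gamma/K\to S$. ∎

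### 5.2 The Ladder environment

This environment proves Theorem 3. The states are $0,\dots,k$, and we set $\gamma_j=L^{-j}$.

- State $0$ has a self-loop with mean reward $1/2$. All other rewards are $0$.
- For $0\le j<k$, the pair $\mathsf d_j$ *descends* from $j$ to $j+1$ with probability $\gamma_j$, and otherwise stays at $j$.
- For $1\le j\le k$, the pair $\mathsf c_j$ *climbs* from $j$ to $0$ with probability $\gamma_j$, and otherwise stays at $j$.

Here $\rho^*=1/2$, the set $\mathcal Z^*$ consists of the loop, and $L^k\le D\le2L^k$. The function $g=0$ belongs to $\mathcal G$, with gap $1/2$ and variance $0$ on $\mathcal Z^-$. Hence $\Gamma=0$.

**The optimal cost.** Give weight $2$ to each $\mathsf d_j$, weight $2(L-1)$ to each $\mathsf c_j$ with $j<k$, and weight $2L$ to $\mathsf c_k$. This is a flow of cost $kL+1$. If $\sum w_zKL(p_z,q_z)<1$, every pair of $\mathcal Z^-$ has mean reward at most $1-e^{-1/2}<1/2$ under $q_z$. Such a model is not confusing, so $K(M)\le kL+1$.

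The optimal learner thus needs to descend only rarely. KL-UCRL, by contrast, does not climb until it has also tried descending.

**Lemma 3.** Almost surely, the following holds at every late episode start $s$, for $1\le j<k$. If $\pi_s$ chooses $\mathsf c_j$ and $\kappa:=7\gamma_j+2\epsilon_s(\mathsf c_j)\le1/2$, then
$$\epsilon_s(\mathsf d_j)\le4\epsilon_s(\mathsf c_j)+16\gamma_j\log H.$$

*Proof.* Write $\gamma=\gamma_j$ and $\epsilon=\epsilon_s(\mathsf c_j)$. At late times the episode is good, and both pairs have left $j$ with empirical frequency at most $2\gamma$. Normalise $h_s(j)=0$. Let $y^*$ maximise $h_s$, and let $\nu=1+h_s(y^*)\ge1$, the maximum of $V_{h_s}$.

Apply Lemma 1 to the indicator of the outcomes other than $(0,j)$. It shows that every law in $\mathcal C_s(\mathsf c_j)$ gives these outcomes mass at most $4\gamma+2\epsilon$. Since $\mathsf c_j$ is chosen,
$$\rho_s\le(4\gamma+2\epsilon)\nu.$$

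Now start from the empirical law $\hat p$ of $\mathsf d_j$. Move all but a fraction $1/H$ of the mass of $(0,j+1)$ to $(0,j)$, and call the result $q'$. Let $q=(1-\kappa)q'+\kappa\delta_{(1,y^*)}$. Since $|h_s|\le D$,
$$qV_{h_s}\ge\kappa\nu-2\gamma\ge(5\gamma+2\epsilon)\nu>\rho_s.$$
By (1), $q\notin\mathcal C_s(\mathsf d_j)$. Therefore
$$\epsilon_s(\mathsf d_j)<KL(\hat p,q)\le2\gamma\log H+2\kappa\le4\epsilon+16\gamma\log H.\qquad∎$$

**Propagation down the ladder.** For a pair $z$ at state $j$, let $F_t(z)=\gamma_jN_t(z)/\beta_t$. Entries into a state and exits from it differ by at most one. By the law of large numbers,
$$F_t(\mathsf d_{j-1})=F_t(\mathsf c_j)+F_t(\mathsf d_j)+o(1),\tag{8}$$
where the term $F_t(\mathsf d_j)$ is absent for $j=k$.

Set $a_j=30^{-j}/(2\log H)$. Gaps are at most $H$, so (5) gives $\liminf F_t(\mathsf d_0)\ge1/\log(1+2H)>a_0$. Since $\Gamma=0$, Theorem 1 shows that eventually $N_t(z)/\beta_t\le D^{C_\theta}$ on $\mathcal Z^-$. Here and below, $C_\theta$ denotes constants depending only on $\theta$.

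We claim that, for $1\le j<k$ and large $t$,
$$F_t(\mathsf d_{j-1})\ge a_{j-1}\ \Longrightarrow\ F_{t'}(\mathsf d_j)\ge a_j\ \text{ for some }t'\le t\text{ with }\beta_{t'}\ge D^{-C_\theta}\beta_t.\tag{9}$$

If $F_t(\mathsf d_j)\ge a_j$, take $t'=t$. Otherwise (8) gives $F_t(\mathsf c_j)\ge a_{j-1}/2$. Let $t'$ be the start of the last episode in which $\mathsf c_j$ was played before $t$. It tends to infinity with $t$. By (2),
$$F_{t'}(\mathsf c_j)\ge\frac{\beta_t}{\beta_{t'}}\cdot\frac{a_{j-1}}5.$$
Since $F_{t'}(\mathsf c_j)\le D^{C_\theta}$ and $1/a_{j-1}\le D^2$, this gives the required bound on $\beta_{t'}$. It also gives
$$\epsilon_{t'}(\mathsf c_j)\le5\gamma_j/a_{j-1}\le10(\log H)/L.$$
As $H\le L^{k+1}$, the assumption on $L$ yields $\kappa\le27(\log H)/L\le1/2$. Lemma 3 applies and gives
$$\frac1{F_{t'}(\mathsf d_j)}\le\frac{20}{a_{j-1}}+16\log H\le\frac{28}{a_{j-1}}<\frac1{a_j}.$$
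This proves (9).

**The expected regret.** Apply (9) successively for $j=1,\dots,k-1$, and then (8) for $j=k$. There is a deterministic integer $J\le C_\theta k\log D$ such that, almost surely, every large $t$ admits a time $t^*\le t$ with
$$\beta_{t^*}\ge2^{-J}\beta_t\qquad\text{and}\qquad N_{t^*}(\mathsf c_k)\ge\tfrac12a_{k-1}L^k\beta_{t^*}.$$
Let $T_i=2^{2^i}-1$, so that $\beta_{T_{i+1}}=2\beta_{T_i}$. Take $t=T_i$ and consider the first $T_l\ge t^*$. This shows that, for all large $i$,
$$\sum_{l=i-J}^i\frac{N_{T_l}(\mathsf c_k)}{\beta_{T_l}}\ge\frac{a_{k-1}L^k}4.$$
Since $\mathbb E\,\mathrm{Reg}_T\ge\frac12\mathbb EN_T(\mathsf c_k)$, Fatou's lemma gives
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{\beta_T}\ge\frac{a_{k-1}L^k}{8(J+1)}.$$
Theorem 3 follows. ∎

## 6 Discussion

### Unobserved transitions

The observation in [9] that KL optimism abandons unobserved transitions concerns a fixed value vector and a radius tending to zero. The Ladder shows what happens when the radius and the value vector are produced by the algorithm itself.

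Consider a good episode with $h_s(j+1)\le h_s(j)$ and $\epsilon_s(\mathsf d_j)<\log2$. Every law in $\mathcal C_s(\mathsf d_j)$ whose next state lies in $\{j,j+1\}$ has value below $\rho^*+h_s(j)$. So $\mathsf d_j$ can be chosen only because of a transition that does not exist.

To a learner at level $j$, such a shortcut looks about as promising as the true way out. The real risk of descending is rare enough to be explained away at little cost in divergence. In the proof, the guaranteed traffic shrinks by a constant factor per level, while the cost of a visit grows by the factor $L$.

### Choice of the neighbourhood

The proofs of Propositions 1 and 2, and of the lower bound in Theorem 1, use only three properties of the neighbourhoods. They are closed, they contain the KL-balls, and their $L^1$-diameter is $O(\sqrt{\epsilon})$. The lower bound $\Gamma-4B$ therefore holds for all such neighbourhoods, including the $L^1$-balls given by Pinsker's inequality. Up to the error terms of Theorem 1, none of them improves on the KL-ball on any communicating MDP with $\rho^*<1$. In this sense the main recommendation of [9] holds instance by instance.

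### Scope

Our bounds are asymptotic and concern a radius that grows with time. We make no claim about the horizon-tuned constant radius of [9]. Theorem 3 bounds the limit superior, and we do not know whether the same bound holds for the limit inferior.

## Appendix A. Proof of Lemma 1

Let $U=V-pV$, so that $|U|\le H$ on $\Omega$. For $0<\lambda<1/H$, the Donsker–Varadhan inequality gives
$$p\log(1-\lambda U)\le KL(p,q)+\log(1-\lambda\,qU)\le\epsilon-\lambda\,qU.$$
Using $-\log(1-y)\le y+y^2/(2(1-|y|))$ and writing $1/\lambda=H+v$, we obtain
$$qU\le H\epsilon+v\epsilon+\frac{\sigma^2}{2v}.$$
Minimising over $v>0$ proves the upper bound.

For the lower bound, take $q=p$ if $\sigma=0$. Otherwise let $\psi(\lambda)=\log pe^{\lambda U}$ and $q_\lambda=pe^{\lambda U-\psi(\lambda)}$. Then $KL(p,q_\lambda)=\psi(\lambda)$ and $q_\lambda U=\psi'(\lambda)$, and $\psi$ increases from $0$ to $\infty$ on $[0,\infty)$.

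The third central moment satisfies $\psi'''\ge-H\psi''$. Hence $\chi=\psi'+H\psi$ satisfies $\chi'\ge\sigma^2$. As $\chi\ge\psi'\ge0$, we get $(\chi^2/2)'\ge\sigma^2\psi'$, and so $\chi\ge\sigma\sqrt{2\psi}$. Choose $\lambda$ with $\psi(\lambda)=\epsilon$. ∎

## Appendix B. Proof of Proposition 1

**(a)** Let $\kappa_n$ be the divergence $KL(\hat p,p_z)$ computed from the first $n$ outcomes of $z$. Agrawal [1, Theorem I.3] shows that, for $0\le\lambda<1$,
$$\mathbb Ee^{\lambda n\kappa_n}\le(1-\lambda)^{-(|\Omega|-1)}.$$
By convexity, $(\kappa_n)$ is a reverse submartingale, as observed in [14]. Doob's inequality gives
$$\mathbb P\big(\exists n\in[n_0,n_0/\lambda]:\ n\kappa_n>b\big)\le(1-\lambda)^{-(|\Omega|-1)}e^{-\lambda^2b}.$$
Choose $\lambda<1$ with $\alpha\lambda^2>1$, and cover $[1,t]$ by $O(\log t)$ such intervals. By (2), $\beta_{s(t)}\ge\alpha\log t-C$. So step $t$ fails to be good with probability $O(t^{-\alpha\lambda^2}\log t)$, which is summable.

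**(b)** By (2), the bonus at the $i$-th play of a pair is at most $C\sqrt{\beta_T/i}$ if the step is good. Hence every set $I$ of good steps up to $T$ satisfies
$$\sum_{t\in I}b_t\le C\sqrt{\beta_T|I|}.\tag{10}$$

For a policy $\pi$, let $\psi_\pi(x)$ be the expected time, starting from $x$, to reach a state where either $\pi$ plays a pair of $\mathcal Z^-$ or can never play one again. This time is finite, and there are finitely many policies.

At an active step with $Z_t\in\mathcal Z^*$, the current policy satisfies $\psi_\pi(X_t)-P_{Z_t}\psi_\pi=1$. On $\mathcal Z^-$ the gaps of $g_0$ are positive. So at every active step
$$1\le\psi_\pi(X_t)-P_{Z_t}\psi_\pi+C\Delta_{Z_t}(g_0).$$
By (3) with $g=g_0$, this implies $1\le Cb_t+\phi_t(X_t)-P_{Z_t}\phi_t$. Here $\phi_t=\psi_\pi-Cu_t$ has bounded span and is constant during each episode. Summing and using (10),
$$|\mathcal I_T|\le C\sqrt{\beta_T|\mathcal I_T|}+Cm_T+\xi_T,$$
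where $\xi_T$ is a martingale with bounded increments that vanish at inactive steps.

By Hoeffding's lemma, $\exp(\lambda\xi_T-C\lambda^2|\mathcal I_T|)$ is a supermartingale. For a small fixed $\lambda$, it follows that $\xi_T\le|\mathcal I_T|/2+C\log T$ with probability at least $1-T^{-2}$. Together with (2), this proves (b).

**(c)** Sum (3) over all good steps up to $T$. By (10), (2) and the strong law for martingales, the nonnegative numbers $\rho_{s(t)}-\rho^*$ sum to $o(T)$ almost surely. By (a), all late steps are good. So $[T/2,T]$ contains a step $t$ with $\rho_{s(t)}-\rho^*=o(1)$. By (2), $\tau(T)=s(t)$ is at least $T/5$ for large $T$. ∎
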